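\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\depth}{\operatorname{depth}}

\begin{document}
\mainmatter

\title{Online Network Construction with Ordered Constraints Is
Constant-Competitive on a Minor-Closed Class Exactly When the Class
Excludes a Broom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Constant Competitive Ratios under Ordered Constraints}
\institute{}
\maketitle

\begin{abstract}
In this paper, we ask which networks can be constructed online from ordered
constraints with a constant competitive ratio. Huang, Janardhanan and Reyzin
showed that stars and paths can. We prove that a minor-closed class of graphs
has a constant ratio if and only if it excludes a broom, that is, a path with a
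star at one end. A class closed under topological minors has a constant ratio
if and only if it excludes a broom and a comb. On every other class of these two
kinds, even randomized algorithms have ratio $\Omega(\log n)$. The positive
results come from two deterministic polynomial-time algorithms, one for graphs
of bounded treedepth and one for graphs in which few edges leave any connected
set. For treedepth at most $d$, we show that the optimal ratio, deterministic or
randomized, is $3^d$ up to a factor polynomial in $d$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In this paper, we study when it helps to know the order in which something
spreads through a network. Suppose that outbreaks are reported one after
another. Each report lists the patients in order of infection, but does not say
who infected whom. After each report we must add enough links to explain it,
and in the end we would like to have used few more links than the true network
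has. If that network is a star or a path, knowing the order reduces the
overhead from logarithmic to constant~\cite{AAR15,HJR17}. Stars and paths have
little in common, and neither do the two known algorithms. We ask how far the
phenomenon extends.

Formally, the problem is \textbf{Online Network Construction with Ordered
Constraints}, introduced by Huang, Janardhanan and Reyzin~\cite{HJR17}. There
is a set $V$ of $n$ vertices. An \textbf{ordered constraint} is a list of at
least two distinct vertices, and a graph on $V$ satisfies it if each vertex of
the list other than the first has a neighbor earlier in the list. Constraints
arrive one at a time. Starting from the empty graph, the algorithm must satisfy
each one on arrival by adding edges, which are permanent. Its cost is the number
of edges added, and $\OPT$ is the least number of edges of a graph satisfying all
the constraints.

An algorithm is \textbf{$c$-competitive on a class $\cG$} if its cost is at most
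$c\cdot\OPT$ whenever some optimal graph lies in $\cG$. For randomized
algorithms we use the expected cost against an oblivious adversary. A ratio is
\textbf{constant} if it depends neither on $n$ nor on the number $r$ of
constraints. Our upper bounds compare the algorithm with any graph $G\in\cG$
that satisfies the constraints, optimal or not. We call $G$ the \textbf{hidden
graph}, and we call a vertex set \textbf{connected} if it induces a connected
subgraph of $G$.

It is convenient to split a constraint $(v_1,\dots,v_s)$ into the
\textbf{requests} $(S,v)$ with $S=(v_1,\dots,v_{j-1})$ and $v=v_j$, handled in
the order $j=2,\dots,s$. In a request $(S,v)$, every nonempty prefix of $S$ is
connected, and $S$ contains a $G$-neighbor of $v$. The request is \textbf{open}
if, when its turn comes, no added edge joins $v$ to $S$. Only open requests
require new edges.

\subsection{Past Work}\label{subsec:pastWork}

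In the older, unordered model, a constraint is a set that has to induce a
connected subgraph. Korach and Stern~\cite{KS03} studied its offline version
for trees. Angluin et al.~\cite{AAR15} studied the online version, and showed
that the optimal ratio is $\Theta(\log n)$ both for stars and for paths. A
subgraph-closed class with arbitrarily large components contains all stars or
all paths, so it inherits their lower bound. Jansson et al.~\cite{JLL21} later
gave ratios $O(B^2\log n)$ and $O((B+\log r)\log n)$ for constraints of size at
most $B$.

The closest work is that of Huang et al.~\cite{HJR17}. For ordered constraints
on arbitrary graphs, they gave a randomized $O((\log r+\log n)\log n)$-competitive
algorithm and an $\Omega(\log n)$ lower bound. For stars and paths they obtained
the asymptotic ratios $3/2$ and $2$. Their star algorithm uses the fact that the
center is one of the first two vertices of every constraint, and their path
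algorithm uses pq-trees. We know of no earlier constant ratio for a larger
natural class.

In a different line of work, Even and Smorodinsky~\cite{ES14} considered hitting
connected sets of a \emph{known} graph online. They showed that the optimal
deterministic ratio is the vertex ranking number, which equals the treedepth.
Each vertex in our problem faces such a hitting problem in an \emph{unknown}
graph. We use their strategy, which selects the highest-ranked vertex of each
set, as a guide in the analysis. Our algorithm cannot compute that vertex, and
the dependence on treedepth turns out to be exponential.

Finally, ordered constraints that list all the vertices appear in social choice
as preferences that are single-peaked on a graph. Escoffier et al.~\cite{EST20}
proved that minimizing the number of edges is NP-hard in that setting, and Rong
et al.~\cite{RLY26} proved similar results for other graph searches. These works
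concern the offline problem.

\subsection{Our results}\label{subsec:results}

The \textbf{broom} $B_k$ is a path on $k$ vertices with $k$ new leaves attached
to one of its ends. The \textbf{comb} $C_k$ is a path on $k$ vertices with one
new leaf attached to each vertex. In Section~\ref{sec:brooms}, we prove an
$\Omega(\log n)$ lower bound for randomized algorithms on any subgraph-closed
class that contains all brooms or all combs. Thus the benefit of the order can
be lost by gluing one star to one path.

In Section~\ref{sec:constant}, we give constant ratios for a generalization of
stars and for a generalization of paths. On graphs of treedepth at most $d$, the
optimal ratio is $\Omega(3^d)$ and $O(d^{11}3^d)$
(Section~\ref{subsec:treedepth}). On graphs where at most $\kappa$ edges leave
any connected set, which include cycles and the subdivisions of any fixed graph,
it is $O(\kappa^3)$ (Section~\ref{subsec:cuts}). Both algorithms are
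deterministic and are given their parameter, $d$ or $\kappa$. They do not improve
the constants of~\cite{HJR17} for stars and paths themselves.

Then, in Section~\ref{sec:dichotomy}, we combine these results to answer our
question for all classes closed under topological minors. Such a class has a
constant ratio exactly when it excludes some broom and some comb. For
minor-closed classes, brooms are the only obstruction.

\section{Brooms and combs}\label{sec:brooms}

Our lower bounds hide the neighbor of a vertex in randomly shrinking sets, as in
the lower bound of Huang et al.~\cite{HJR17} for arbitrary graphs. We first state
the form of this argument that we need.

\begin{lemma}\label{lem:rounds}
Let $W\subseteq V$. Suppose that an oblivious adversary plays $L$ rounds, and in
round $i$ gives one constraint for each $w\in W$, consisting of a random list
$S_i(w)$ of vertices of $V\setminus W$ followed by $w$. Suppose that for all
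$i$, $w$ and $a\in V\setminus W$, conditioned on the first $i$ rounds, the
expected number of $j\ge i$ with $a\in S_j(w)$ is at most $2$. Then every online
algorithm adds at least $L|W|/2$ edges in expectation.
\end{lemma}

\begin{proof}
Fix $w$, and let $X_{i,a}$ indicate that the edge $\set{w,a}$ is added in round
$i$. Edges added in advance are counted in round $1$. By the end of round $j$,
the vertex $w$ is joined to $S_j(w)$, so
\[
L\le\sum_{i}\sum_{a\notin W}X_{i,a}\cdot\bigl|\set{j\ge i: a\in S_j(w)}\bigr|.
\]
The variable $X_{i,a}$ is determined by the first $i$ rounds and the algorithm's
coins, which are independent of the input. Taking expectations gives
$L\le2\sum_{i,a}\mathbb{E}[X_{i,a}]$. Now sum over $w$.
\qed
\end{proof}

Whenever we apply the lemma, the adversary finishes by giving every edge of its
hidden graph $G$ as a constraint of length two. This makes $G$ the unique
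optimal solution.

\begin{theorem}\label{thm:brooms}
If $\cG$ is closed under subgraphs and contains all \textbf{brooms} or all
\textbf{combs}, then every randomized algorithm has competitive ratio
$\Omega(\log n)$ on $\cG$.
\end{theorem}

\begin{proof}
Let $k$ be the largest power of two with $2k\le n$, and let $L=1+\log_2k$. Split
$V$ into a set $W$ of size $k$ and vertices $p_1,\dots,p_{n-k}$. Each $w\in W$
will be a leaf of $G$ attached to some $p_{z(w)}$, where $1\le z(w)\le k$.
\begin{itemize}
\item For brooms, all the $z(w)$ equal one uniformly random index $z$. The graph
$G$ consists of the path $p_1\cdots p_z$, with every other vertex attached to
$p_z$. It is a subgraph of $B_n$.
\item For combs, $z$ is a uniformly random bijection from $W$ to
$\set{1,\dots,k}$. The graph $G$ consists of the path $p_1\cdots p_{n-k}$ and the
leaves in $W$. It is a subgraph of $C_n$.
\end{itemize}
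In round $i$, divide $(p_1,\dots,p_k)$ into consecutive intervals of length
$k/2^{i-1}$, and let $S_i(w)$ be the interval containing $p_{z(w)}$, in increasing
order. In both cases $G$ satisfies the resulting constraints.

Conditioned on the first $i$ rounds, $p_{z(w)}$ is uniform in $S_i(w)$. Hence any
given vertex lies in $S_j(w)$ with conditional probability at most $2^{i-j}$ for
$j\ge i$. By Lemma~\ref{lem:rounds}, the expected cost is at least
$Lk/2=\Omega(n\log n)$, while $\OPT=n-1$.
\qed
\end{proof}

\section{Star-like and path-like graphs}\label{sec:constant}

Here, we give our two algorithms. Each analysis looks at one component of $G$
at a time and bounds the number of open requests in it, which will allow us to
combine the algorithms later.

\subsection{Bounded treedepth}\label{subsec:treedepth}

An \textbf{elimination tree} of a connected graph is a rooted tree $F$ on the
same vertices, such that every edge of the graph joins a vertex to one of its
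ancestors. The root has depth $1$, and the height is the largest depth. A graph
has \textbf{treedepth} at most $d$ if each component has an elimination tree of
height at most $d$; see~\cite{NO12}. Stars have treedepth $2$.

\begin{theorem}\label{thm:tdLower}
For every $d\ge3$, the competitive ratio of any randomized algorithm on graphs
of \textbf{treedepth} at most $d$ is at least $3^{d-3}-o(1)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
We define auxiliary rooted trees $R_h$. The tree $R_1$ is a single node. For each
$1\le j<h$, the root of $R_h$ has one \emph{left} child and one \emph{right} child
that are roots of copies of $R_j$. By induction, $R_h$ has $2\cdot3^{h-2}$ leaves
for $h\ge2$. Let $R=R_{d-1}$, and let $L=2\cdot3^{d-3}$ be its number of leaves.

Give each node $x$ of $R$ its own linearly ordered \textbf{block} $A_0(x)$ of
vertices. A leaf has a block of size $1$, and we set $A_i(x)=A_0(x)$ for all $i$.
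An internal node has a block of size $2^L$, and for $1\le i\le L$ we let $A_i(x)$
be a uniformly random half of $A_{i-1}(x)$, using independent choices. The single
vertex $\beta(x)$ of $A_L(x)$ is the \textbf{hub} of $x$. Let $W$ be the set of
vertices outside all blocks. The graph $G$ has the following edges.
\begin{itemize}
\item Each hub is adjacent to the rest of its block.
\item If $y$ is a left child of $x$, then $\beta(y)$ is adjacent to every
$a\in A_0(x)$ with $a\le\beta(x)$. If $y$ is a right child, it is adjacent to every
$a\in A_0(x)$ with $a\ge\beta(x)$.
\item The hub of the root is adjacent to all of $W$.
\end{itemize}

We claim that the blocks of a copy of $R_h$ with root $x$ have an elimination
tree with root $\beta(x)$ and height at most $h+1$. This is clear for $h=1$. For
$h>1$, let $T_1,\dots,T_{h-1}$ be the trees obtained inductively for the left
children. Attach the root of $T_{h-1}$ below $\beta(x)$, the root of each other
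$T_j$ below the root of $T_{j+1}$, and every $a\in A_0(x)$ with $a<\beta(x)$ below
the root of $T_1$. Do the same with the right children and the vertices
$a>\beta(x)$. The result is an elimination tree. The root of $T_j$ has depth
$h-j+1$, so the height is at most $h+1$, as claimed. Taking $h=d-1$ and attaching
$W$ below the root shows that $G$ has treedepth at most $d$.

In round $i$, the adversary walks from the $i$-th leaf of $R$ to the root and
lists the sets $A_i(x)$ along the way. It lists $A_i(x)$ in increasing order if
it enters $x$ from a left child, and in decreasing order if it enters from a
right child. The resulting list is $S_i(w)$ for every $w\in W$. In each block
after the first, the listed vertices up to and including the hub are adjacent to
the previous hub, and the others are adjacent to their own hub. So $G$ satisfies
all the constraints.

The vertex of a leaf block occurs in only one round. Conditioned on the first
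$i$ rounds, any other block vertex occurs in round $j\ge i$ with probability at
most $2^{i-j}$, since it must survive $j-i$ fresh halvings. By
Lemma~\ref{lem:rounds}, the expected cost is at least $3^{d-3}|W|$. For fixed $d$
we have $|W|=n-O(1)$ and $\OPT=n+O(1)$.
\qed
\end{proof}

In this construction a hub stays hidden because it is approached from only two
directions. The algorithm rests on the fact that three directions identify a
vertex. Call $x$ a \textbf{junction} of three lists if $x$ occurs in all of them
and the three parts preceding $x$ are pairwise disjoint. \emph{Three lists have
at most one junction.} Indeed, if $x$ and $y$ both occur in all three, then one
of them, say $y$, precedes the other in two of the lists, and then $x$ is not a
junction.

\begin{theorem}\label{thm:tdUpper}
There is a deterministic polynomial-time algorithm which, given $d$, has
competitive ratio $O(d^{11}3^d)$ on graphs of \textbf{treedepth} at most $d$.
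\end{theorem}

\begin{proof}
Each vertex $v$ separately keeps a set of \textbf{marked} vertices and a
collection of \textbf{recorded} lists, both initially empty. We would like to
mark the junction of every three recorded lists, but there are too many triples.
Instead we work with truncated lists and mark only the frequent junctions.

For each \textbf{scale} $i=1,\dots,\lceil\log_8n\rceil$, put
\[
K_i=32\,d^3\,16^i\qquad\text{and}\qquad J_i=\left(\frac{8^{i-1}}{20d}\right)^3 .
\]
Every recorded list has an \textbf{$i$-stub}, a possibly empty prefix that can
only shrink over time. To \textbf{cut} scale $i$ at a set $Z$ is to replace every
$i$-stub by its longest prefix that avoids $Z$. Open requests are handled by
Algorithm~\ref{alg:td}.

\begin{algorithm}[ht]
\caption{Serving an open request $(S,v)$, given $d$}\label{alg:td}
\begin{algorithmic}[1]
\IF{$S$ contains no marked vertex}
  \STATE record $S$ and mark its first vertex;
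  \FOR{each scale $i$}
    \STATE let the $i$-stub of $S$ be its longest prefix that meets at most
           $dK_i$ of the earlier $i$-stubs;
    \STATE mark every vertex that is the junction of at least $J_i$ triples of
           $i$-stubs;
    \WHILE{cutting scale $i$ at some $Z$ with $|Z|\le2$ would reduce the number
           of intersecting pairs of $i$-stubs by at least $K_i^2/(4d^2)$}
      \STATE cut scale $i$ at such a set $Z$;
    \ENDWHILE
  \ENDFOR
\ENDIF
\STATE join $v$ to a marked vertex of $S$;
\end{algorithmic}
\end{algorithm}

Recorded lists have distinct first vertices, so $v$ records fewer than $n$ of
them, and the algorithm runs in polynomial time. Each open request joins $v$ to a
new marked vertex, so it suffices to count the marks. Fix $v$, and let $N$ be the
final number of lists that it records. We show that there are $O(d^{11}N)$ marks,
and then that $N\le3^d\deg_G(v)$.

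\medskip\noindent\textbf{The number of marks.}
If three $i$-stubs ever share a vertex, then the last of them met the other two
when it was created. So at most $N(dK_i)^2/2$ triples of $i$-stubs ever have a
junction. That junction is also the unique junction of the three full lists.
Hence the number of marks is at most
\begin{equation}\label{eq:marks}
N+\sum_{i}\frac{N(dK_i)^2}{2J_i}
=N+O(d^{11}N)\sum_{i}\frac{256^i}{512^i}=O(d^{11}N).
\end{equation}

\medskip\noindent\textbf{Peaks.}
Let $F$ be an elimination tree of height at most $d$ for the component of $v$ in
$G$. All the recorded lists lie in this component. We count a vertex as its own
ancestor, and write $F_x$ for the subtree rooted at $x$. Every nonempty connected
set has a \textbf{top}, a member that is an ancestor of all its members. It follows
that
\begin{itemize}
\item[($*$)] a connected set that meets $F_x$ and contains no proper ancestor of
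$x$ lies inside $F_x$.
\end{itemize}
Call $x$ a \textbf{peak} of a recorded list if $x$ is the top of the prefix ending
at $x$. The top of the whole list is a peak. If a peak $x$ is not the first vertex,
then the top $y$ of the part preceding $x$ is also a peak, which we call the
\textbf{previous peak}. It is a proper descendant of $x$, and the part preceding
$x$ lies in $F_y$.

Let $s(x)$ be the number of the $N$ recorded lists that start in $F_x$. Then
$\sum_xs(x)\le dN$. We say that $x$ \textbf{has scale $i$} if
$8^{i-1}\le s(x)<8^i$. Every peak has a scale, since it satisfies $1\le s(x)<n$.

\medskip\noindent\textbf{Step 1: when the while loop ends, every vertex lies in
fewer than $K_i$ of the $i$-stubs.}
Suppose that $K=K_i$ stubs share a vertex, and consider only these. Let $z$ be a
deepest vertex such that more than $K/2$ of them start in $F_z$, and let $A$ be
the set of ancestors of $z$. Each component of $F-A$ is a subtree that is either
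rooted at a child of $z$ or disjoint from $F_z$. In both cases, at most $K/2$ of
the stubs start in it.

By ($*$), the longest prefix of a stub that avoids $A$ is either empty or
contained in the component of $F-A$ where it starts. So each of these $K$ prefixes
is disjoint from at least $K/2$ of the others, and at least $K^2/4$ pairs of stubs
would become disjoint if we cut at $A$. Such a pair already becomes disjoint if we
cut at the set $Z$ containing, for each of its two stubs that meets $A$, the first
vertex of that stub in $A$. There are at most $d(d+1)/2\le d^2$ nonempty sets
$Z\subseteq A$ of size at most two. One of them separates at least $K^2/(4d^2)$
pairs, so the loop has not ended.

\medskip\noindent\textbf{Step 2: most lists keep their peaks.}
Call a recorded list \textbf{spoiled} if it has a peak $x$, of scale $i$ say, such
that scale $i$ is at some time cut at a set meeting $F_x$.

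At most $dK_iN$ intersecting pairs of $i$-stubs are ever created. So scale $i$ is
cut at most $4d^3N/K_i$ times, and these cuts use at most
$8d^3N/K_i=N/(4\cdot16^i)$ vertices. If one such vertex $z$ spoils any lists, they
all start in $F_{x^*}$, where $x^*$ is the highest ancestor of $z$ with
$s(x^*)<8^i$. Thus $z$ spoils fewer than $8^i$ lists, and the number of spoiled
lists is at most
\[
\sum_{i\ge1}\frac{N\,8^i}{4\cdot16^i}=\frac N4 .
\]

Now let $S$ be unspoiled, and let $x$ be a peak of $S$ of scale $i$. We claim that
the $i$-stub of $S$ always contains $x$. The prefix $P$ of $S$ ending at $x$ lies
in $F_x$. When $S$ is recorded, each earlier $i$-stub that meets $P$ either
contains a proper ancestor of $x$ or, by ($*$), starts in $F_x$. Step~1 bounds the
number of the first kind by $(d-1)K_i$, and there are at most $s(x)\le K_i$ of the
second kind. So the stub initially contains $P$. Since $S$ is unspoiled, no cut of
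scale $i$ meets $P$, which proves the claim.

\medskip\noindent\textbf{Step 3: a peak is mostly approached from two
directions.}
Let $x$ be a peak of some unspoiled list. Let $i$ be its scale, and put
$\theta=s(x)/(20d)$, so that $\theta^3\ge J_i$. Let $\cL_x$ consist of all the
unspoiled lists that have $x$ as a peak, except the one recorded last. That last
list contained no marked vertex on arrival. So $x$ was still unmarked after all of
$\cL_x$ had been processed, and in particular no list of $\cL_x$ starts with $x$.

For each list of $\cL_x$, place a token on the peak previous to $x$. If three
tokens lie in pairwise disjoint subtrees of $F$, then the parts of their lists
preceding $x$ are pairwise disjoint. By Step~2, $x$ is then the junction of their
$i$-stubs. Since $x$ was not marked when the last member of $\cL_x$ was recorded,
\begin{itemize}
\item[($**$)] fewer than $\theta^3$ triples of tokens lie in pairwise disjoint
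subtrees.
\end{itemize}
Call $y\in F_x$ \textbf{heavy for $x$} if $F_y$ holds at least $\theta$ tokens. By
($**$), at most two vertices of each depth are heavy for $x$.

Call a list of $\cL_x$ \textbf{stray at $x$} if its token is on a vertex that is
not heavy. The vertices of $F_x$ that are not heavy form disjoint subtrees of the
form $F_y$, each holding fewer than $\theta$ tokens. Suppose that they hold at
least $5\theta$ tokens in all. We can then greedily form two groups of these
subtrees, each with at least $\theta$ and fewer than $2\theta$ tokens, and the
remaining subtrees hold more than $\theta$ tokens. Taking one token from each of
the three groups contradicts ($**$). So fewer than $5\theta=s(x)/(4d)$ lists are
stray at $x$. Summing over $x$, at most $N/4$ lists are stray anywhere.

\medskip\noindent\textbf{Step 4: counting the lists.}
Call a list \textbf{good} if it is neither spoiled nor stray at any vertex. At
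least $N/2$ lists are good. Let $g(x)$ be the number of good lists with peak $x$.
With at most one exception, each of them has a previous peak that is heavy for
$x$. There are at most two heavy vertices at each depth below $x$, so induction
from the bottom of $F$ gives, for $h=d-\depth(x)$,
\[
g(x)\le1+2\left(1+3+\dots+3^{h-1}\right)=3^h .
\]
Every recorded list contains a $G$-neighbor $u$ of $v$, so its top is both a peak
and an ancestor of $u$. Therefore
\[
\frac N2\le\deg_G(v)\left(1+3+\dots+3^{d-1}\right)\le\frac{3^d}{2}\deg_G(v).
\]
By~\eqref{eq:marks}, there are $O(d^{11}3^d)\deg_G(v)$ open requests at $v$. Each
costs one edge, and summing over $v$ proves the theorem.
\qed
\end{proof}

\subsection{Bounded connected cuts}\label{subsec:cuts}

We say that $G$ has \textbf{connected cuts of size at most $\kappa$} if, for every
connected set $S$, at most $\kappa$ edges have exactly one end in $S$. Paths and
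cycles satisfy this with $\kappa=2$. Every subdivision of a graph with $m$ edges
satisfies it with $\kappa=2m$, since each subdivided edge contributes at most two
edges to such a cut.

\begin{theorem}\label{thm:cuts}
There is a deterministic polynomial-time algorithm which, given an integer
$\kappa\ge1$, has competitive ratio at most $108\kappa^3$ on graphs with
\textbf{connected cuts} of size at most $\kappa$.
\end{theorem}

\begin{proof}
Each vertex looks for its neighbors by bisecting lists according to weight, as
in Mehlhorn's search trees~\cite{Meh75}. We first choose weights under which the
average edge of $G$ is found after $O(\kappa)$ bisections.

\medskip\noindent\textbf{The weights.}
The algorithm keeps a \textbf{merge forest} of rooted binary trees with leaf set
$V$. Initially each vertex is a tree by itself. Before serving any request
$(S,v)$, open or not, it checks whether $S$ and $v$ are in different trees, and if
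so it gives the two roots a new common parent. This is well defined, because the
preceding requests of the same constraint have placed all of $S$ in one tree. By
induction, the leaves below any node form a connected set.

Once distinct vertices $u$ and $v$ are in the same tree, let $D(u,v)$ be their
distance in it. This number never changes afterwards. The vertex $v$ gives $u$ the
\textbf{weight} $2^{-D(u,v)}$. A non-backtracking random walk from the leaf $v$ ends
at the leaf $u$ with probability at least $2^{1-D(u,v)}$, so the weights given by
$v$ sum to at most $1/2$.

Let $\lambda(v)$ be the sum of $D(u,v)$ over the $G$-neighbors $u$ of $v$ that end
up in the same tree as $v$. Fix a component $C$ of $G$. The trees with leaves in
$C$ have at most $2(|V(C)|-1)\le2|E(C)|$ edges. The forest edge above a node lies
between $u$ and $v$ only if exactly one of them is below that node, and this holds
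for at most $\kappa$ edges $\set{u,v}$ of $G$. Hence
\begin{equation}\label{eq:lambda}
\sum_{v\in V(C)}\lambda(v)\le4\kappa\,|E(C)|.
\end{equation}

\medskip\noindent\textbf{The algorithm.}
Each vertex $v$ separately keeps a set $U$, initially $\set{v}$, and a family of
pairwise disjoint lists called \textbf{cells}, initially empty. A \textbf{median}
of a cell is a member such that the parts before and after it each have at most
half the weight of the cell. Open requests are handled by
Algorithm~\ref{alg:cuts}.

\begin{algorithm}[ht]
\caption{Serving an open request $(S,v)$, given $\kappa$}\label{alg:cuts}
\begin{algorithmic}[1]
\IF{$S$ meets at least $2\kappa$ cells (the request is \emph{wide})}
  \STATE choose $2\kappa$ of them, and in each one join $v$ to a vertex of $S$;
\ELSE[the request is \emph{narrow}]
  \STATE if $S\setminus U$ is nonempty, make it a new cell, ordered as in $S$;
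  \STATE replace $U$ by $U\cup S$;
  \FOR{each cell that now meets $S$, once}
    \STATE join $v$ to a median $x$ of the cell, and replace the cell by its
           nonempty parts before and after $x$;
  \ENDFOR
  \STATE join $v$ to a vertex of $S$;
\ENDIF
\end{algorithmic}
\end{algorithm}

An open request costs at most $2\kappa+1\le3\kappa$ edges. The set $U$ is always
connected, since it is a union of connected sets containing $v$. Also, every vertex
of $U\setminus\set{v}$ either lies in a cell or has been joined to $v$.

\medskip\noindent\textbf{Narrow requests.}
Let $(S,v)$ be narrow, and let $u\in S$ be a $G$-neighbor of $v$. Since the request
is open, $u$ has not been joined to $v$. So $u$ lies in a cell when the for loop
begins, and that cell is split. The $j$-th time a cell containing $u$ is split, it
has weight at most $2^{-j}$, which forces $j\le D(u,v)$. Thus $v$ has at most
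$\lambda(v)$ narrow requests.

\medskip\noindent\textbf{Wide requests.}
A narrow request splits at most $2\kappa$ cells, including the new one. So at most
$4\kappa\lambda(v)$ cells of $v$ ever exist between requests. Call a pair
consisting of such a cell $Q$ and a component of $G[Q]$ a \textbf{piece}.

We claim that each cell $Q$ has at most $2\kappa$ pieces. It is an interval of a
list $S'\setminus U'$, where $S'$ comes from a narrow request and $U'$ is the value
of $U$ before that request. Thus $Q=P\setminus(P'\cup U')$ for two prefixes
$P'\subseteq P$ of $S'$, where $P'$ may be empty. If $Q=P$, then $Q$ is connected.
Otherwise, since $P$ is connected, each component of $G[Q]$ has an edge to
$P'\cup U'$. At most $\kappa$ edges leave $P'$ and at most $\kappa$ leave $U'$,
which proves the claim. So there are at most $8\kappa^2\lambda(v)$ pieces in all.

Say that a piece is \textbf{hit} once one of its vertices has been joined to $v$.
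A wide request $(S,v)$ joins $v$ to vertices of $S$ in $2\kappa$ disjoint pieces.
If one of these pieces was hit before the request, then it also contains a vertex
outside $S$, because the request is open. Being connected, it then contains an edge
of $G$ with exactly one end in $S$. There are at most $\kappa$ such edges, so at
least $\kappa$ pieces are hit for the first time. Thus $v$ has at most
$8\kappa\lambda(v)$ wide requests.

Altogether $v$ has at most $9\kappa\lambda(v)$ open requests.
By~\eqref{eq:lambda}, there are at most $36\kappa^2|E(C)|$ open requests in $C$,
and each costs at most $3\kappa$ edges. Summing over the components proves the
theorem.
\qed
\end{proof}

\begin{remark}\label{rem:combine}
Both algorithms are well defined and run in polynomial time on every input. Each
bound on the number of open requests in a component uses its hypothesis only for
that component. Both proofs also remain valid if another procedure adds further
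edges, provided that ``open'' and ``joined'' refer to all the edges added so far.
\end{remark}

\section{Classes closed under topological minors}\label{sec:dichotomy}

In this section, we show that the two algorithms cover every case left by
Theorem~\ref{thm:brooms}. Recall that $H$ is a \textbf{topological minor} of $G$
if a subdivision of $H$ is a subgraph of $G$. The structural step below is a finite
version of the standard star--comb argument~\cite{Die17}.

\begin{theorem}\label{thm:dichotomy}
Let $\cG$ be closed under topological minors. If $\cG$ excludes some \textbf{broom}
and some \textbf{comb}, then a deterministic polynomial-time algorithm has a
constant competitive ratio on $\cG$. Otherwise, every randomized algorithm has
competitive ratio $\Omega(\log n)$ on $\cG$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:brooms}. For the upper bound, choose $k\ge2$
with $B_k\notin\cG$ and $C_k\notin\cG$, and put $d=2k-1$ and $\kappa=(2k)^k$. We
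claim that every component $C$ of a graph in $\cG$ has treedepth at most $d$ or has
connected cuts of size at most $\kappa$.

If $C$ has no path on $2k$ vertices, then a depth-first search tree is an
elimination tree of height at most $d$. So suppose that $C$ has such a path. Then
every vertex $x$ of $C$ is an end of a path on $k$ vertices: follow a shortest path
from $x$ to the long path, and continue along its longer side. If $x$ had degree at
least $2k-1$, it would have $k$ neighbors outside this $k$-vertex path, giving a
copy of $B_k$. Hence all degrees in $C$ are less than $2k$.

Let $S$ be a nonempty connected set in $C$. Take a rooted spanning tree of $C[S]$,
and attach to it, as leaves, all the neighbors of $S$ outside $S$. If a root-to-leaf
path had $k$ vertices with at least two children each, then $C$ would contain a
subdivision of $C_k$. So the tree has at most $(2k)^{k-1}$ leaves. Thus $S$ has at
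most $(2k)^{k-1}$ outside neighbors, and at most $(2k)^k$ edges leave $S$. This
proves the claim.

Now maintain the merge forest, and run both Algorithm~\ref{alg:td} and
Algorithm~\ref{alg:cuts} on every request that is open on arrival. Each such request
costs at most $2\kappa+2$ edges. By the claim and Remark~\ref{rem:combine}, a
component $C$ of the hidden graph receives at most
\[
\max\set{O(d^{11}3^d),\ 36\kappa^2}\cdot|E(C)|
\]
open requests, although the algorithm does not know which case applies to $C$.
Summing over the components gives a ratio that depends only on $k$.
\qed
\end{proof}

\begin{corollary}\label{cor:minor}
A minor-closed class has a constant competitive ratio, for deterministic or for
randomized algorithms, if and only if it excludes some broom. If it contains all
brooms, its competitive ratio is $\Omega(\log n)$.
\end{corollary}

\begin{proof}
Contracting the last $k+1$ path vertices of $C_{2k}$ to one vertex gives a graph
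containing $B_k$. So a minor-closed class that excludes a broom also excludes a
comb, and Theorem~\ref{thm:dichotomy} applies.
\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAR15}
D.~Angluin, J.~Aspnes, and L.~Reyzin.
Network construction with subgraph connectivity constraints.
\emph{Journal of Combinatorial Optimization}, 29(2):418--432, 2015.

\bibitem{Die17}
R.~Diestel.
\emph{Graph Theory}. Springer, 5th edition, 2017.

\bibitem{EST20}
B.~Escoffier, O.~Spanjaard, and M.~Tydrichov\'a.
Recognizing single-peaked preferences on an arbitrary graph: complexity and
algorithms. In \emph{SAGT}, 2020.

\bibitem{ES14}
G.~Even and S.~Smorodinsky.
Hitting sets online and unique-max coloring.
\emph{Discrete Applied Mathematics}, 178:71--82, 2014. arXiv:1207.2598.

\bibitem{HJR17}
Y.~Huang, M.~V. Janardhanan, and L.~Reyzin.
Network construction with ordered constraints.
In \emph{FSTTCS}, pages 34:1--34:13, 2017. arXiv:1702.07292.

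\bibitem{JLL21}
J.~Jansson, C.~Levcopoulos, and A.~Lingas.
Online and approximate network construction from bounded connectivity
constraints. In \emph{CIAC}, 2021.

\bibitem{KS03}
E.~Korach and M.~Stern.
The clustering matroid and the optimal clustering tree.
\emph{Mathematical Programming}, 98:385--414, 2003.

\bibitem{Meh75}
K.~Mehlhorn.
Nearly optimal binary search trees.
\emph{Acta Informatica}, 5:287--295, 1975.

\bibitem{NO12}
J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez.
\emph{Sparsity: Graphs, Structures, and Algorithms}. Springer, 2012.

\bibitem{RLY26}
G.~Rong, X.~Li, and Y.~Yang.
When graph traversal meets structured preferences: unified framework and
complexity results. arXiv:2605.04701, 2026.

\end{thebibliography}
\end{document}
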